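# Memory thresholds for one-pass nonsmooth composite optimization under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a stochastic method must remember to find an $\epsilon$-stationary point of $f(\mathbb E[g(x;\xi)])+r(x)$, where $g$ maps $\mathbb R^n$ to $\mathbb R^m$, $f$ is convex and Lipschitz, and the noise has a bounded $p$-th moment with $1<p\le2$. We assume a bounded domain and mean $p$-th moment Lipschitzness and smoothness. We allow every randomized method that uses each sample in only one round.

A first threshold, at $m$ bits, governs the number $B$ of value samples per round. For a nonexplicit $f$, a method with at most $cm$ bits needs $e^{\Omega(m)}$ rounds if $B\le c\epsilon^{-4}$. For $p<2$ and larger $B$, it needs exponentially many rounds in $\min\{m,\mathcal K\}$, where $\mathcal K=(\epsilon^{-2p/(p-1)}/B)^{2(p-1)/(2-p)}$. For $B\ge C\epsilon^{-4}$, a method with $\widetilde{\mathcal O}(n)$ bits and large Jacobian batches attains the exponent $1+\mathcal K$ up to a logarithmic factor.

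A second threshold, at $mn$ bits, governs variance reduction. If $n$ is large compared with $m$ times the number of oracle evaluations, a method with at most $cmn$ bits needs $\Omega(\epsilon^{-(3p-2)/(p-1)})$ Jacobian samples. A single-sample method attains this bound with $\widetilde{\mathcal O}(m+n)$ bits. With $\widetilde{\mathcal O}(mn)$ bits, a momentum method with unit batches needs only $\widetilde{\mathcal O}(\epsilon^{-(2p-1)/(p-1)})$.

**Keywords:** Stochastic Composite Optimization, Heavy-tailed Noise, Memory Lower Bounds, Batch Size, Variance Reduction

## 1 Introduction

This paper concerns the nonsmooth composite optimization (NCO) problem

$$\min_{x\in\mathbb R^n}\ \Psi(x):=f(G(x))+r(x),\qquad G(x)=\mathbb E[g(x;\xi)]\in\mathbb R^m. \tag{P}$$

The functions $f$ and $r$ are known, convex and possibly nonsmooth. The smooth mapping $G$ is accessible only through samples of its value and Jacobian. Examples include minimizing the largest of several expected losses and minimizing the norm of a Bellman residual. We normalize all problem constants to one and allow the noise to have infinite variance.

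**Assumption 1** *For some $p\in(1,2]$ and all $x$, the samples $g(x;\xi)$ and $\nabla g(x;\xi)$ are unbiased, and*
$$\mathbb E\|g(x;\xi)-G(x)\|^p\le1,\qquad \mathbb E\|\nabla g(x;\xi)-\nabla G(x)\|^p\le1.$$

Han, Wang, Xu and Zhang [10] proposed two methods for (P), extending the bounded-variance results of [21, 24]. NSPA-B remembers only its iterate. It draws $\mathcal O(\epsilon^{-\frac{2p}{p-1}})$ values per iteration and $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ Jacobians in total. NSPA-SP also remembers estimates of $G$ and $\nabla G$. It uses $\mathcal O(\epsilon^{-\frac{3p-1}{p-1}})$ values and $\mathcal O(\epsilon^{-\frac{2p-1}{p-1}})$ Jacobians. Both need large batches, and Han et al. asked whether momentum can remove them.

In single-layer optimization, small batches and variance reduction cost only a few extra vectors in $\mathbb R^n$ [8, 14]. Methods for nested problems obtain small batches by tracking a vector in $\mathbb R^m$. Prox-linear methods obtain variance reduction by tracking an $m\times n$ matrix. We ask whether sketching, debiasing or any other device can avoid these costs. In the worst case it cannot, and the two trackers are needed for different reasons.

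### 1.1 Related Work

Tracking the inner value is the basis of stochastic compositional gradient methods [6, 22]. Multilevel estimators [11] reduce the average batch size without a tracker, but they occasionally draw very large batches.

Two recent methods use unit batches for nonsmooth outer functions. Chayti and Fakhouri [5] analyze a momentum Frank–Wolfe method under heavy-tailed noise. Their Frank–Wolfe gap controls the square of the stationarity measure used here, which gives $\mathcal O(\epsilon^{-\frac{4p-2}{p-1}})$ samples with variance reduction. Zhang, Wu and Zheng [25] obtain $\mathcal O(\epsilon^{-6})$ under bounded variance when the outer function is deterministic.

The sample lower bounds of [1, 23] combine the chain construction of [4] with Bernoulli noise and do not restrict memory. Memory lower bounds are known for parity learning [18], regression [20], and convex optimization with exact oracles [3, 7, 15, 16]. We know of no published memory lower bound for (P).

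Our first lower bound uses Shannon's counting argument [19]. The second combines a chain with Bernoulli noise, a hidden random matrix as in [15], and the idea of the indexing problem [12]. The upper bounds use STORM [8], stochastic primal–dual steps [17], and damping and momentum weights similar to those in [5]. The fact that bounded domains make clipping unnecessary appears in [13].

### 1.2 Contributions

We work under Assumptions 1–4 in the one-pass model of Section 2.2. A method has $S$ bits of memory, $T$ rounds, $B$ value samples per round, $N_J$ Jacobian samples in total, and at most $Q$ oracle evaluations. Put $p'=p/(p-1)$ and, for $p<2$,
$$\mathcal K:=\big(\epsilon^{-2p'}/B\big)^{\frac{2(p-1)}{2-p}}.$$

- **Small batches require memory of order $m$.** With less memory, reducing the batch of NSPA-B by any power of $\epsilon$ makes the number of rounds superpolynomial, provided $m/\log(1/\epsilon)\to\infty$. The hard problem is convex and one-dimensional, but its outer function is nonexplicit. When $m$ is large relative to $n$ and $\mathcal K$, and Jacobian batches are unrestricted, we determine $\log T$ up to a logarithmic factor for $p<2$ and $B\ge C\epsilon^{-4}$.

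- **Variance reduction of Jacobians requires memory of order $mn$.** With less memory, no method improves on the Jacobian complexity of NSPA-B, whatever its batch sizes. Here the outer function is an explicit maximum of linear functions, and we require $n\ge CmQ$.

- **Unit batches suffice above each threshold.** Hence both thresholds are sharp up to logarithms, the first for $n\le m$ and the second for $n\ge CmQ$. One of our methods is a single-loop momentum method with both complexities of NSPA-SP, up to a factor $\log(em)$. This answers the question in [10].

Table 1: Memory and the cost of finding an $\epsilon$-stationary point.

| Memory in bits | Regime | Conclusion | Reference |
|---|---|---|---|
| at most $cm$ | $B\le c\epsilon^{-4}$ | $T\ge e^{\Omega(m)}$ | Thm 1 |
| at most $cm$ | $p<2$, $B\le c_p\epsilon^{-2p'}$ | $T\ge\frac1{20}e^{\Omega(\min\{\mathcal K,m\})}$ | Thm 1 |
| $\widetilde{\mathcal O}(n)$ | $p<2$, $B\ge C\epsilon^{-4}$, large Jacobian batches | $T\le e^{\widetilde{\mathcal O}(1+\mathcal K)}$ | Thm 2 |
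| at most $cmn$ | any batches, $Q\ge\epsilon^{-3}$, $n\ge CmQ$ | $N_J=\Omega(\epsilon^{-\frac{3p-2}{p-1}})$ | Thm 3 |
| $\widetilde{\mathcal O}(m+n)$ | unit batches | $N_J=\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ | Thm 4 |
| $\widetilde{\mathcal O}(mn)$ | unit batches | $N_J=\widetilde{\mathcal O}(\epsilon^{-\frac{2p-1}{p-1}})$ | Thm 5 |

### 1.3 Notations

Vectors carry the Euclidean norm and matrices the spectral norm. Jacobians are $m\times n$ matrices. The letters $c,C$ denote positive absolute constants. The constants $c_p,C_p$ and those in $\mathcal O,\Omega,\Theta$ may depend on $p$, and $\widetilde{\mathcal O}$ also hides logarithms of $m$, $n$ and $1/\epsilon$. Throughout, $\epsilon$ is smaller than a suitable absolute constant.

### 1.4 Outline

Section 2 defines the model and a framework common to our methods. Section 3 treats memory for the inner value, and Section 4 treats memory for the Jacobian. Section 5 discusses what remains open. All proofs are in the Appendix.

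## 2 Methods with bounded memory

### 2.1 Challenges of bounded memory

There are two obstacles. First, $f$ acts on the mean of the samples, so the coordinates of that mean may have to be assembled in one place. They can be assembled either within a batch or in memory.

Second, a subgradient $y$ of a nonsmooth $f$ can jump during a short step. A stored estimate of $\nabla G^\top y$ then becomes useless. Unless the method has stored the product for most possible $y$, it must sample again.

### 2.2 Preliminaries

Let $X=\operatorname{dom}r$. Assumptions 2 and 3 are those of [10].

**Assumption 2** *The function $f$ is convex and 1-Lipschitz, and $r$ is closed and convex. Both $G$ and $\nabla G$ are 1-Lipschitz, and $\Psi(0)-\inf\Psi\le1$.*

**Assumption 3** *For $h\in\{g,\nabla g\}$ and all $x,x'$, we have $\mathbb E\|h(x;\xi)-h(x';\xi)\|^p\le\|x-x'\|^p$.*

**Assumption 4** *For all $x\in X$, we have $\|x\|\le1$ and $\|G(x)\|\le1$.*

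Assumption 4 only strengthens the lower bounds. In the upper bounds it is used to count bits and in Theorem 2(b).

As in [10], set $\mu=1/2$ and define
$$\widehat F(z;x)=f\big(G(x)+\nabla G(x)(z-x)\big)+r(z),$$
$$\hat x=\arg\min_z\Big\{\widehat F(z;x)+\frac{\|z-x\|^2}{2\mu}\Big\},\qquad \mathcal G(x)=\frac{x-\hat x}{\mu}.$$
A random point $\bar x$ is *$\epsilon$-stationary* if $\mathbb E\|\mathcal G(\bar x)\|\le\epsilon$.

**Definition 1** *A one-pass method with $S$ bits knows $f,r,p,\epsilon$. It has a random seed $\omega$ and a state $M_t\in\{0,1\}^S$, with $M_0=0$. Let the samples $\xi_{t,i}$ be i.i.d. In round $t=1,\dots,T$:*

1. *From $(\omega,t,M_{t-1})$, it selects a finite nonempty list of evaluations of the form $g(x;\xi_{t,i})$ with $i\le B$, or $\nabla g(x;\xi_{t,i})$ with any $i$.*
2. *It computes $M_t$ as an arbitrary measurable function of $(\omega,t,M_{t-1})$ and the answers.*

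*The output is a function of $(\omega,M_T)$. For every sequence of answers, the method makes at most $Q$ evaluations and requests Jacobians of at most $N_J$ distinct samples.*

The seed, the round counter and all computation within a round are free. A sample may be evaluated at several points of its round, as SPIDER and STORM require. We say that a method *solves* $(f,r)$ if its output is $\epsilon$-stationary for every oracle $g$ for which Assumptions 1–4 hold.

### 2.3 The generic algorithm framework

To count bits, we round without increasing a given convex function. Let $\varphi$ be closed and convex, with domain in the ball of radius 2 in $\mathbb R^N$. Cover the ball by a grid of closed cubes of diameter $\nu$. In each cube that meets the domain, fix a minimizer of $\varphi$. Let $R_\varphi(v)$ be the chosen point of a cube containing $v$. Then
$$\|R_\varphi(v)-v\|\le\nu,\qquad \varphi(R_\varphi(v))\le\varphi(v),$$
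and $R_\varphi(v)$ is specified by $\mathcal O(N\log(N/\nu))$ bits. The choice $\nu=0$ means exact arithmetic.

**Algorithm 1** Damped trust-region prox-linear method

> **Require:** $x_1=0$, radius $\rho=\epsilon/5$, damping $\kappa\in(0,1]$, precision $\nu$, iteration number $T_0$.
>
> **for** $t=1,\dots,T_0$ **do**
>
> 1. Compute an approximate minimizer $z_t\in X$ of $\widehat F(\cdot\,;x_t)$ subject to $\|z_t-x_t\|\le\rho$.
> 2. Set $x_{t+1}=R_r(x_t+\kappa(z_t-x_t))$.
>
> **return** $\bar x$ chosen uniformly from $x_1,\dots,x_{T_0}$.

Let $e_t=\widehat F(z_t;x_t)-\min_{\|z-x_t\|\le\rho}\widehat F(z;x_t)$. Given estimates $\tilde g$ and $\tilde J$, the choice
$$z_t\in\arg\min_{\|z-x_t\|\le\rho}\big\{f(\tilde g+\tilde J(z-x_t))+r(z)\big\} \tag{1}$$
satisfies, because $f$ is 1-Lipschitz,
$$e_t\le2\|\tilde g-G(x_t)\|+2\rho\|\tilde J-\nabla G(x_t)\|. \tag{2}$$

**Lemma 1** *Suppose Assumption 2 holds, $\nu\le\kappa\rho^2$, $T_0\ge1/(\kappa\rho^2)$, and $\frac1{T_0}\sum_t\mathbb Ee_t\le\rho^2$. Then $\mathbb E\|\mathcal G(\bar x)\|\le4\rho$.*

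The accuracy required of $z_t$ does not depend on $\kappa$. This is what permits the very short steps of a momentum method.

## 3 Memory for the inner value

This section considers methods whose state is smaller than one vector in $\mathbb R^m$. When $m$ is large relative to $n$, these include all methods that keep only a few finite-precision vectors or matrices in the decision space.

### 3.1 An exponential lower bound

Call a map $\{\pm d^{-1/2}\}^d\to\{\pm1\}$ a *narrow program* if it is computed in at most $2^{d/100}$ steps as follows. The state has at most $d/100$ bits. Step $t$ updates the state by an arbitrary function of the state and a fixed set of at most $d/100$ input coordinates. The output is a function of the last state.

**Lemma 2** *For all sufficiently large $d$, there are a set $\mathcal C\subset\{\pm d^{-1/2}\}^d$ and a labeling $\sigma:\mathcal C\to\{\pm1\}$ such that:*

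*(a) distinct $y,y'\in\mathcal C$ satisfy $\langle y,y'\rangle\le1/4$;*

*(b) every narrow program disagrees with $\sigma$ on at least two fifths of $\mathcal C$.*

We encode $\sigma$ in a convex function and choose noise for which a batch rarely reveals many coordinates.

**Theorem 1** *Let $m\ge C$ and $n\ge1$. Put $\delta=36\epsilon^2$, $\underline B=(40\delta)^{-2}$ and $\overline B=(40\delta)^{-p'}$. There are a convex piecewise linear $f$ and an indicator $r$ of a segment such that every one-pass method with $S\le(m-1)/100$ that solves $(f,r)$ satisfies the following.*

*(a) If $B\le\underline B$, then $T\ge\frac1{20}\exp\big(\frac{m-1}{10^4}\big)$.*

*(b) If $p<2$ and $\underline B<B\le\overline B/8$, then*
$$T\ge\frac1{20}\exp\left(\min\left\{\Big(\frac{\overline B}{8B}\Big)^{\frac{2(p-1)}{2-p}},\ \frac{m-1}{10^4}\right\}\right).$$

*In the hard instances, $G$ is affine and the Jacobians are noiseless. The same bounds hold with $\delta=24\epsilon$ for a convex $f$ with 1-Lipschitz gradient, when $\mathcal G$ is the proximal-gradient mapping.*

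**Remark 1** Suppose $m/\log(1/\epsilon)\to\infty$ and $T$ is polynomial in $1/\epsilon$. Theorem 1 then forces $B\ge\epsilon^{-2p'}/\operatorname{polylog}(1/\epsilon)$, which is the batch size of NSPA-B up to logarithms. For smooth $f$ it similarly gives $\epsilon^{-p'}$, the batch-only endpoint of the sliding mechanism in [10]. The bound concerns the largest batch, so it is consistent with the small average batches of multilevel estimators.

### 3.2 The waiting method

The exponent in Theorem 1(b) is attained by waiting for an unusually informative batch. Let $p<2$, $\delta=\rho^2/56$ and $b=\lfloor B/2\rfloor\ge\delta^{-2}$. Set
$$\tau_2=\delta^{-\frac1{p-1}},\qquad \tau_1=\min\big\{\tau_2,(b\delta^2)^{\frac1{2-p}}\big\},\qquad k=\lceil\tau_1^{2-2p}\delta^{-2}\rceil.$$
Since $\tau_1\ge1$, we have $k\le b$. A value sample $g$ is *marked*, using the seed, with probability $(\|g\|/\tau_2)\mathbf 1\{\tau_1<\|g\|\le\tau_2\}$.

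We run Algorithm 1 with $\kappa=1$, $\nu=\rho^2$ and $T_0=\lceil\rho^{-2}\rceil$. The point $z_t$ is computed from samples at $x_t$ as follows.

1. For $N_0=\lceil\tau_2/\delta^2\rceil$ rounds, draw one value. Let $\hat a$ be $\tau_2$ times the fraction of marked samples.
2. For $N_1=\lceil(\tau_2/\delta)^k/\delta\rceil$ rounds, draw values $g_1,\dots,g_{b+k}$ and $\lceil(60/\rho)^{p'}\log(em)\rceil$ Jacobians. Let $\tilde J$ be the mean of the Jacobians of the round.
3. In the first of these rounds in which $g_{b+1},\dots,g_{b+k}$ are all marked, apply (1) with
$$\tilde g=\frac1b\sum_{i\le b}g_i\mathbf 1\{\|g_i\|\le\tau_1\}+\frac{\hat a}k\sum_{i>b}\frac{g_i}{\|g_i\|}. \tag{3}$$
If there is no such round, use the last round and omit the second sum.

**Theorem 2** *Suppose Assumptions 1, 2 and 4 hold. An $\epsilon$-stationary point can be found with $S=\mathcal O(n\log(n/\epsilon))$ bits and $\mathcal O(\epsilon^{-p'}\log(em))$ Jacobian samples per round, where:*

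*(a) if $B\ge C_p\epsilon^{-2p'}$, then $T=\mathcal O(\epsilon^{-2})$;*

*(b) if $p<2$ and $B\ge C\epsilon^{-4}$, then $\log T=\mathcal O\big((1+\mathcal K)\log(1/\epsilon)\big)$.*

Part (a) is essentially NSPA-B. Part (b) shows that heavy tails create an intermediate regime, absent at $p=2$, in which the cost is superpolynomial but independent of $m$. For example, take $p=3/2$, $B=\epsilon^{-5}$, $m\ge\epsilon^{-2}$ and $C_pn\log(n/\epsilon)\le S\le(m-1)/100$. The optimal number of rounds is then $\exp(\epsilon^{-2+o(1)})$.

## 4 Memory for the Jacobian

### 4.1 A lower bound for all batch sizes

**Theorem 3** *Let $m\ge2$, $Q\ge\epsilon^{-3}$ and $n\ge CmQ$. Let*
$$f(u_0,u_1,\dots,u_{m-1})=\tfrac12\Big(u_0+\max_{j\ge1}u_j\Big).$$
*There is an indicator $r$ of a product of balls with the following property. Every one-pass method that solves $(f,r)$ with $S\le cmn$ bits and at most $Q$ evaluations satisfies*
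$$N_J\ge(c/\epsilon)^{\frac{3p-2}{p-1}}.$$
*This remains true if value evaluations return $G(x)$ exactly.*

The hard problem has order $\epsilon^{-2}$ stages. Each stage names a random row of a hidden matrix, and passing the stage requires a vector correlated with that row. A Jacobian sample reveals the whole matrix with probability of order $\epsilon^{p'}$. A method that stores the matrix needs only one such sample. With $cmn$ bits, it needs a new one at most stages.

### 4.2 Methods with unit batches

Both methods use the STORM recursion. For $h\in\{g,\nabla g\}$, points $w_1,w_2,\dots$ and $\beta_s=\max\{\beta,1/s\}$, set
$$\tilde h_s=h(w_s;\xi_s)+(1-\beta_s)\big(\tilde h_{s-1}-h(w_{s-1};\xi_s)\big), \tag{4}$$
and round the entries so that the rounding error has norm at most $\nu$. Let $\Lambda=15$ for vectors and $\Lambda=15\log^{1/p'}(em)$ for matrices.

**Lemma 3** *Suppose Assumptions 1 and 3 hold. Suppose also that $w_s$ is determined before $\xi_s$ is drawn and that $\|w_s-w_{s-1}\|\le2\beta$. Then, with $H(w)=\mathbb E[h(w;\xi)]$,*
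$$\mathbb E\|\tilde h_s-H(w_s)\|\le\Lambda\big(\beta_s^{1/p'}+4\beta^{1/p'}\big)+\nu/\beta.$$

**The vector method.** Run Algorithm 1 with $\kappa=1$ and $T_0=\lceil\rho^{-2}\rceil$, and let $\beta=(\rho^2/1000)^{p'}$. Maintain a value estimate $\tilde g$ by (4). First take $\lceil1/\beta\rceil$ steps at $x_1$, and then take $\lceil\rho/\beta\rceil$ equal steps along each segment $[x_{t-1},x_t]$.

To compute $z_t$, define for $v=(u,y)\in\mathbb R^n\times\mathbb R^m$
$$\varphi(v)=\frac{r(x_t+\rho u)+f^*(y)-\langle\tilde g,y\rangle}{\rho}\quad\text{if }\|u\|\le1,$$
and $\varphi(v)=+\infty$ otherwise. Let $I=\lceil(C/\rho)^{p'}\rceil$ and $\eta=I^{-1/p}$. Start from a rounded minimizer $v_1$ of $\varphi$. For $s=1,\dots,I$, draw one Jacobian $J_s$ at $x_t$ and set
$$a_s=(J_s^\top y_s,-J_su_s),\qquad v_{s+1}=R_\varphi\big(\operatorname{prox}^\eta_\varphi(v_s-\eta a_s)\big),\qquad \bar v_s=R_\varphi\big(\tfrac{s-1}s\bar v_{s-1}+\tfrac1sv_s\big).$$
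Return $z_t=x_t+\rho\bar u_I$. Jacobians enter only through matrix–vector products.

**Theorem 4** *Suppose Assumptions 1–4 hold. The vector method finds an $\epsilon$-stationary point with one sample per round and $\mathcal O((m+n)\log(mn/\epsilon))$ bits. It uses $\mathcal O(\epsilon^{-\frac{3p-1}{p-1}})$ value samples and $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ Jacobian samples.*

**The matrix method.** Set
$$\gamma=\frac{(\rho/1000)^{p'}}{\log(em)},\qquad \tau=\lceil\rho^{-p'}\rceil,\qquad \beta=\frac\gamma\tau,\qquad \kappa=\frac\beta\rho,\qquad T_0=\tau\Big\lceil\frac1{\gamma\rho}\Big\rceil.$$
Update $\tilde g$ by (4) along $x_1,x_2,\dots$ with parameter $\beta$. Update $\tilde J$ by (4) along $x_1,x_{1+\tau},x_{1+2\tau},\dots$ with parameter $\gamma$. Compute $z_t$ by (1) from the latest estimates.

**Theorem 5** *Suppose Assumptions 1–4 hold. The matrix method finds an $\epsilon$-stationary point with $\mathcal O(mn\log(mn/\epsilon))$ bits. Each round draws one value sample and at most one Jacobian sample. It uses $\mathcal O(\epsilon^{-\frac{3p-1}{p-1}}\log(em))$ value samples and $\mathcal O(\epsilon^{-\frac{2p-1}{p-1}}\log(em))$ Jacobian samples.*

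In exact arithmetic, the sample bounds of Theorems 4 and 5 do not need Assumption 4. The factor $\log(em)$ comes from averaging matrices in the spectral norm, for which we use Lemma 4 in place of the Euclidean martingale inequality quoted in [10].

**Remark 2** Take $Q=C_p\epsilon^{-\frac{3p-1}{p-1}}\log(em)$ and $n\ge CmQ$. By Theorems 3 and 4, the optimal $N_J$ is $\Theta(\epsilon^{-\frac{3p-2}{p-1}})$ throughout the range
$$C_p(m+n)\log(mn/\epsilon)\le S\le cmn.$$
Additional memory in this range improves $N_J$ by at most a constant factor. A further logarithmic increase in memory reduces $N_J$ by a factor of order $1/(\epsilon\log(em))$.

## 5 Conclusions and discussions

In the worst case, one-pass methods need both estimates that NSPA-SP carries. Without memory for the inner value, small batches lead to exponentially many rounds. Without memory for the Jacobian, mean $p$-th moment smoothness does not reduce the Jacobian complexity. When the memory is available, unit batches suffice.

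The results have three limitations. The outer function in Theorem 1 is nonexplicit and has exponentially many pieces, so the theorem says nothing about particular losses such as the $\ell_1$ norm. Theorem 3 requires $n\ge CmQ$, which leaves the threshold for $m\approx n$ open. Neither lower bound covers methods that revisit old samples. We also make no optimality claim for the total number of value samples or for the Jacobian count in Theorem 5.

## A Technical Lemmas

**Lemma 4** *Let $Y_1,\dots,Y_N$ be martingale differences that are vectors or $m\times n$ matrices. With $\Lambda$ as in Section 4.2,*
$$\mathbb E\Big\|\sum_iY_i\Big\|\le\Lambda\Big(\sum_i\mathbb E\|Y_i\|^p\Big)^{1/p}.$$

*Proof.* For vectors, let $s=2$ and $|\cdot|=\|\cdot\|$. For matrices, let $|\cdot|$ be the Schatten norm of order $s=2\log(em)$, so that $\|Y\|\le|Y|\le\sqrt e\|Y\|$. By [2],
$$|Z+Y|^2+|Z-Y|^2\le2|Z|^2+2(s-1)|Y|^2.$$
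Let $D_Z$ be the derivative of $|\cdot|^2$ at $Z$. Convexity gives $|Z-Y|^2\ge|Z|^2-D_Z(Y)$. Hence $|Z+Y|^2\le|Z|^2+D_Z(Y)+2s|Y|^2$.

Let $\ell_Z$ be the derivative of $|\cdot|^p$ at $Z$, and put $\Delta=|Z+Y|^p-|Z|^p-\ell_Z(Y)$. If $s|Y|\le|Z|$, concavity of $t^{p/2}$ gives
$$\Delta\le ps|Z|^{p-2}|Y|^2\le2s^{p-1}|Y|^p.$$
Otherwise,
$$\Delta\le p(|Z|+|Y|)^{p-1}|Y|+p|Z|^{p-1}|Y|\le6s^{p-1}|Y|^p.$$
Apply this to the partial sums. The linear terms have mean zero, so $\mathbb E|\sum_iY_i|^p\le6s^{p-1}\sum_i\mathbb E|Y_i|^p$. Jensen's inequality completes the proof. □

**Lemma 5** *Let $A\in\mathbb R^{k\times d}$ have independent rows $a_j\sim\mathcal N(0,I/d)$. A deterministic procedure makes at most $d/5000$ adaptive probes $w$. Each probe returns $Aw$ and the rows that it opens. Suppose that whether $w$ opens row $j$ is determined by $w$ and $\langle a_j,w\rangle$, and that opening requires $\langle a_j,w\rangle>\|w\|/8$. Then more than $k/10$ rows are opened with probability at most $e^{-kd/4000}$.*

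*Proof.* Orthonormalize the probes in order. For each new unit direction $v$ and each row $j$ not previously opened, record $\sqrt d\langle a_j,v\rangle$.

Given the past, the components of the unopened rows orthogonal to all previous probes are independent and retain their Gaussian law. This follows by induction, since openings depend only on components already revealed. Thus each recorded number is conditionally standard normal. There are at most $kd/5000$ of them, so their sum of squares $Z$ satisfies $\mathbb Ee^{Z/4}\le2^{kd/10000}$.

Each opened row contributes more than $d/64$ to $Z$. By Markov's inequality, the probability in question is at most $2^{kd/10000}e^{-kd/2560}\le e^{-kd/4000}$. □

## B Proofs in Sections 2 and 3

### B.1 Proof of Lemma 1

Strong convexity of the problem defining $\hat x$ gives $\widehat F(\hat x;x)\le\Psi(x)-\mu\|\mathcal G(x)\|^2$. Move from $x$ toward $\hat x$ by the distance $\min\{\rho,\|\hat x-x\|\}$. By convexity,
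$$\Psi(x)-\min_{\|z-x\|\le\rho}\widehat F(z;x)\ge\min\{\mu\|\mathcal G(x)\|^2,\rho\|\mathcal G(x)\|\}\ge\rho\|\mathcal G(x)\|-\frac{\rho^2}2.$$
Smoothness of $G$, convexity of $\widehat F$ and the properties of $R_r$ give
$$\Psi(x_{t+1})\le(1-\kappa)\Psi(x_t)+\kappa\widehat F(z_t;x_t)+\frac{\kappa^2\rho^2}2+\nu.$$
Therefore $\kappa\rho\|\mathcal G(x_t)\|\le\Psi(x_t)-\Psi(x_{t+1})+\kappa e_t+2\kappa\rho^2$. Averaging over $t$ and taking expectations proves the claim. □

### B.2 Proof of Lemma 2

By Hoeffding's inequality, a fixed $y$ has inner product above $1/4$ with at most a fraction $e^{-d/32}$ of the cube. Greedy selection therefore gives a set satisfying (a) with $|\mathcal C|\ge e^{d/32}$.

By padding, assume that all narrow programs have the maximal state size and length. Each step has at most $2^d$ choices of coordinates and at most $2^{d2^{d/50}}$ transition functions. There are at most $2^{2^{d/100}}$ output functions. Hence there are at most $2^{3d2^{3d/100}}$ programs.

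Choose $\sigma$ uniformly at random. A fixed program agrees with it on more than three fifths of $\mathcal C$ with probability at most $e^{-|\mathcal C|/50}$. Since $2^{3/100}<e^{1/32}$, a union bound proves (b) for large $d$. □

### B.3 Proof of Theorem 1

Let $d=m-1$, and take $\mathcal C$ and $\sigma$ from Lemma 2. In this proof, $x^1$ denotes the first coordinate of $x$.

*The objective.* For $(u_0,u)\in\mathbb R\times\mathbb R^d$, define
$$F(u_0,u)=\max_{y\in\mathcal C}\big\{\langle y,u\rangle+|u_0-\sigma(y)\delta/4|\big\}.$$
For $y\in\mathcal C$ and $\delta'\ge2\delta/3$,
$$F(u_0,\delta'y)=\delta'+|u_0-\sigma(y)\delta/4|. \tag{5}$$
Indeed, any other element of $\mathcal C$ loses at least $3\delta'/4$ in the first term and gains at most $\delta/2$ in the second.

Let $f=F/2$, and let $r$ be the indicator of the segment $[-\frac12,\frac12]$ on the first axis. For $y\in\mathcal C$, let $G_y(x)=(6\epsilon x^1,\delta y)$. Assumptions 2 and 4 hold, and by (5),
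$$\Psi(x)=\frac\delta2+3\epsilon\Big|x^1-\frac32\sigma(y)\epsilon\Big|+r(x).$$
If $\sigma(y)x^1\le0$, the proximal step moves $x^1$ by at least $3\epsilon/2$. Thus
$$\sigma(y)x^1\le0\quad\Longrightarrow\quad\|\mathcal G(x)\|\ge3\epsilon. \tag{6}$$

*The noise.* Put $k=\underline B$ in case (a), and $k=(\overline B/8B)^{2/(p'-2)}$ in case (b). Note that $2/(p'-2)=2(p-1)/(2-p)$. In both cases $1\le k\le\underline B$. Set
$$\alpha=\frac1{400k},\qquad q=(40\delta\sqrt k)^{p'}\le1.$$
A sample consists of independent variables $s\sim\operatorname{Ber}(q)$ and $\eta_1,\dots,\eta_d\sim\operatorname{Ber}(\alpha)$. Define
$$g(x;\xi)=(6\epsilon x^1,Z),\qquad Z_i=\frac{\delta s\eta_iy_i}{q\alpha}.$$
Then $\mathbb EZ=\delta y$. By Jensen's inequality,
$$(\mathbb E\|Z\|^p)^{1/p}\le\delta q^{-1/p'}\alpha^{-1/2}=\tfrac12.$$
So Assumption 1 holds. Assumption 3 holds because $Z$ does not depend on $x$.

*A round reveals few coordinates.* Let $V_t$ be the union of the supports of $Z$ over the $B$ value samples of round $t$. This set depends neither on $y$ nor on the method. Let $L_t$ be the number of these samples with $s=1$.

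In case (a), $L_t\le B\le k$. In case (b), $Bq=k/8$, and so
$$\Pr(L_t>k)\le e^{-2k}\exp\big(Bq(e^2-1)\big)\le e^{-k}.$$
Given a value $L_t\le k$, the coordinates belong to $V_t$ independently, each with probability at most $1/400$. By Hoeffding's inequality, $|V_t|>d/100$ then has conditional probability at most $e^{-d/10^4}$.

Suppose $T$ is smaller than claimed. Then $T\le2^{d/100}$, and with probability at least $9/10$ all the sets $V_t$ have size at most $d/100$.

*Reduction to a narrow program.* Fix the seed and any samples for which this event holds. The Jacobians do not depend on $y$. Thus $M_t$ is a function of $M_{t-1}$ and the coordinates of $y$ in $V_t$. The sign of $\bar x^1$, with ties broken arbitrarily, is therefore a narrow program.

By Lemma 2 and (6), the average of $\mathbb E\|\mathcal G(\bar x)\|$ over $y\in\mathcal C$ is at least $\frac9{10}\cdot\frac25\cdot3\epsilon>\epsilon$. This is a contradiction.

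*Smooth outer function.* Take $\delta=24\epsilon$, replace $6\epsilon x^1$ by $x^1$, and let
$$f(v)=\min_{v'}\Big\{\frac\delta8F(v')+\frac12\|v'-v\|^2\Big\}.$$
This function is convex and 1-Lipschitz, with 1-Lipschitz gradient. At $v=(u_0,\delta y)$, first minimize with $F$ replaced by its piece indexed by $y$. The minimizer has second component $7\delta y/8$, where that piece equals $F$ by (5). Since $F$ dominates the piece everywhere, the two minima coincide.

The derivative of $f(x^1,\delta y)$ is therefore $x^1-\sigma(y)\delta/4$, clipped to $[-3\epsilon,3\epsilon]$. So (6) holds for the proximal-gradient mapping with any step size at most one. The rest of the proof is unchanged. □

### B.4 Proof of Theorem 2

By Lemma 4, the Jacobian average satisfies $\mathbb E\|\tilde J-\nabla G(x_t)\|\le\rho/4$. By (2) and Lemma 1, it suffices to show that $\mathbb E\|\tilde g-G(x_t)\|\le\rho^2/4$. For (a), average $\lceil(60/\rho^2)^{p'}\rceil$ values in one round.

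For (b), write $g=g(x_t;\xi)$. Assumptions 1 and 4 give $\mathbb E\|g\|^p\le4$ and $\mathbb E\|g\|\le2$. Decompose $G(x_t)=G^{\rm lo}+G^{\rm mid}+G^{\rm hi}$ according to whether $\|g\|$ lies in $[0,\tau_1]$, $(\tau_1,\tau_2]$ or $(\tau_2,\infty)$. Put
$$a=\mathbb E\big[\|g\|\mathbf 1\{\tau_1<\|g\|\le\tau_2\}\big]\le\min\{2,4\tau_1^{1-p}\}.$$
A sample is marked with probability $a/\tau_2$. Given that it is marked, $g/\|g\|$ has mean $G^{\rm mid}/a$.

The selected round depends only on the marks of the last $k$ values in each round. Thus its first $b$ values and its Jacobians retain their original law. If the wait succeeds, its last $k$ values are independent marked samples. The expected error has four parts.

- The omitted tail satisfies $\|G^{\rm hi}\|\le4\tau_2^{1-p}=4\delta$.
- The first sum in (3) estimates $G^{\rm lo}$ with expected error at most $(4\tau_1^{2-p}/b)^{1/2}\le2\delta$.
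- On success, the error in $G^{\rm mid}$ contributes at most $\mathbb E|\hat a-a|+a/\sqrt k\le(a\tau_2/N_0)^{1/2}+4\delta\le6\delta$.
- Failure contributes at most $a\exp(-N_1(a/\tau_2)^k)$. This is at most $\delta$ if $a\le\delta$, and at most $2e^{-1/\delta}\le2\delta$ otherwise.

The total is at most $14\delta=\rho^2/4$.

The state holds three rounded iterates, a count of marks and one flag. The number of rounds is $T_0(N_0+N_1)$. Since $\tau_2/\delta=\delta^{-p'}$, its logarithm is $\mathcal O(k\log(1/\epsilon))$. Finally,
$$k\le2+(\delta^{-p'}/b)^{\frac{2(p-1)}{2-p}}=\mathcal O(1+\mathcal K).\qquad\square$$

## C Proofs in Section 4

### C.1 The hard instance for Theorem 3

Let $c_1\in(0,1]$ and $C_1$ be the absolute constants fixed in Lemma 6. Set
$$k=m-1,\quad \lambda=\frac{600\epsilon}{c_1},\quad K=\lfloor\lambda^{-2}\rfloor-1,\quad q=\lambda^{p'},\quad D=\Big\lfloor\frac n{2K}\Big\rfloor,\quad d=n-KD\ge\frac n2.$$
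Write $x=\lambda\zeta$, where $\zeta=(v_1,\dots,v_K,w)$, $v_l\in\mathbb R^D$ and $w\in\mathbb R^d$. Let $\mathcal Z$ be the product of the corresponding unit balls, and let $r$ be the indicator of $\lambda\mathcal Z$.

The hidden data are unit vectors $u_1,\dots,u_K\in\mathbb R^D$, indices $j_1,\dots,j_K\in\{1,\dots,k\}$, and a matrix $A\in\mathbb R^{k\times d}$ with rows $a_j$. Call $A$ *regular* if its singular values lie in $[0.9,1.1]$.

Fix three smooth functions on $\mathbb R$ whose derivatives have compact support:

- $\chi$ takes values in $[0,1]$, equals 1 on $(-\infty,3/2]$, and vanishes on $[2,\infty)$.
- $\theta$ is nondecreasing, vanishes on $(-\infty,1/4]$, and equals $\pi/2$ on $[1/2,\infty)$.
- $\Gamma$ is nondecreasing with values in $[0,1]$, vanishes on $(-\infty,1/8]$, and has $\Gamma'\ge1$ on $[1/4,1/2]$.

Put $\phi(v)=\chi(\|v\|)v$ and $\psi=\sin^2\theta$. Then $\|\phi\|\le2$, and the first two derivatives of $\phi$ are bounded independently of the dimension. With $\mathbf e_j$ the coordinate vectors of $\mathbb R^k$, define
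$$z_l=\langle u_l,\phi(v_l)\rangle,\qquad s_j=\langle a_j,\phi(w)\rangle,$$
$$P_i=\psi(z_1)\cdots\psi(z_{i-1})\big(1-\psi(z_i)\big),\qquad H_i=\big(-(z_i+2)\psi(s_{j_i}),\ 3\mathbf e_{j_i}\big),$$
$$U(\zeta)=\sum_{i=1}^KP_iH_i-\Big(C_1\sum_{l=1}^K\Gamma(z_l),\ 0\Big).$$
For $\xi\sim\operatorname{Ber}(q)$, the oracle is
$$g(x;\xi)=c_1\lambda^2U(\zeta)-c_1\lambda\frac\xi q\big(0,A\phi(\lambda w)\big). \tag{7}$$

**Lemma 6** *If $A$ is regular, then $\sum_iP_iH_i$ and its first two derivatives are bounded by an absolute constant $C_0$. With $C_1=2C_0+1$ and $c_1$ sufficiently small, Assumptions 1–4 hold.*

*Proof.* Differentiate along a line with unit direction. Let $\theta_l=\theta(z_l)$. Since $\theta_l$ depends only on the block $v_l$, both $\sum_l\dot\theta_l^2$ and $\sum_l|\ddot\theta_l|$ are at most $C$.

Consider the unit vector $\mathbf o=\bigotimes_l(\cos\theta_l,\sin\theta_l)\in\mathbb R^{2^K}$. Obtain $\mathbf o^l$ and $\mathbf o^{l,l'}$ from it by rotating the indicated factors through a right angle. All these vectors are orthonormal, and
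$$\dot{\mathbf o}=\sum_l\dot\theta_l\mathbf o^l,\qquad \ddot{\mathbf o}=\sum_l\ddot\theta_l\mathbf o^l-\Big(\sum_l\dot\theta_l^2\Big)\mathbf o+2\sum_{l<l'}\dot\theta_l\dot\theta_{l'}\mathbf o^{l,l'}.$$
Hence $\|\dot{\mathbf o}\|$ and $\|\ddot{\mathbf o}\|$ are at most $C$. The $P_i$ are sums of squared entries of $\mathbf o$ over disjoint sets of coordinates. Therefore
$$\sum_iP_i\le1,\qquad \sum_i|\dot P_i|\le2\|\dot{\mathbf o}\|,\qquad \sum_i|\ddot P_i|\le2\|\dot{\mathbf o}\|^2+2\|\ddot{\mathbf o}\|.$$
Each $H_i$ and its first two derivatives are bounded, so the product rule proves the first claim.

The sum $\sum_l\Gamma(z_l)$ has value at most $K$, gradient norm at most $C\sqrt K$, and a block diagonal Hessian of norm at most $C$. Since $\lambda^2(K+1)\le1$, the domain lies in the unit ball. For the same reason, $g(\cdot\,;\xi)$ and its first two derivatives are bounded by $Cc_1(1+\lambda\xi/q)$. Finally, $\mathbb E(\lambda\xi/q)^p=1$. All the assumptions follow for small $c_1$. □

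**Lemma 7** *If $A$ is regular and $z_K\le1/8$ at $x$, then $\|\mathcal G(x)\|>3\epsilon$.*

*Proof.* Suppose $\|\mathcal G(x)\|\le3\epsilon$, and write $\hat x=\lambda\hat\zeta$. Then $\hat\zeta\in\mathcal Z$ and $\|\zeta-\hat\zeta\|\le0.01$. In particular, every occurrence of $\phi$ is the identity near $\zeta$.

The optimality condition for $\hat x$ provides a subgradient $\frac12(1,y)$ of $f$ at the linearized value. Here $y$ is a probability vector supported on the largest of the last $k$ coordinates of that value. Let
$$\mathcal L=\langle(1,y),U\rangle-\langle y,Aw\rangle.$$
Since $2\|\mathcal G(x)\|/(c_1\lambda)\le0.01$, the condition gives
$$\langle\nabla\mathcal L(\zeta),\zeta'-\hat\zeta\rangle\ge-0.01\|\zeta'-\hat\zeta\|\qquad\text{for all }\zeta'\in\mathcal Z. \tag{8}$$
Choose $\zeta'$ by replacing $\hat v_l$ with $u_l$. This gives $(1-\langle u_l,\hat v_l\rangle)\,\partial_{z_l}\mathcal L\ge-0.02$. Thus
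$$z_l\le1/2\quad\Longrightarrow\quad\partial_{z_l}\mathcal L\ge-0.05. \tag{9}$$
If $z_l\in[1/4,1/2]$, then $\partial_{z_l}\mathcal L\le2C_0-C_1=-1$. So no $z_l$ lies in this interval.

Let $i$ be the first index with $z_i<1/4$, and put $j=j_i$. Then $P_i=1$ near $\zeta$. The last $k$ coordinates of the linearized value are $c_1\lambda^2(3\mathbf e_j-A\hat w)$. Their unique maximum is at $j$, so $y=\mathbf e_j$ and
$$\nabla_w\mathcal L=-\big(1+(z_i+2)\psi'(s_j)\big)a_j.$$
Now replace $\hat w$ with $a_j/\|a_j\|$ in (8). This gives $\|a_j\|-\langle a_j,\hat w\rangle\le0.02$. Hence $s_j>1/2$ and $\psi(s_j)=1$. It follows that $\partial_{z_i}\mathcal L\le-1$, which contradicts (9). □

### C.2 Proof of Theorem 3

Suppose $N_J\le K/(10q)$. Draw the $u_l$ and $j_l$ uniformly and the rows of $A$ from $\mathcal N(0,I/d)$, all independently. The singular values of $A$ lie within $\sqrt{k/d}+t$ of one with probability at least $1-2e^{-dt^2/2}$ [9, Theorem II.13]. So $A$ is regular with probability at least $0.99$.

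*Step 1: an ideal run.* Say that a point *opens* row $j$ if $s_j>1/4$. This implies $\langle a_j,w\rangle>\|w\|/8$. For $0\le\ell<K$, define
$$U^\ell=\sum_{i\le\ell}P_iH_i+\psi(z_1)\cdots\psi(z_\ell)H_{\ell+1}-\Big(C_1\sum_{l\le\ell}\Gamma(z_l),\ 0\Big),$$
and let $U^K=U$. The *level-$\ell$ oracle* is (7) with $U^\ell$ in place of $U$. The definitions give three properties.

1. It agrees with the true oracle, in value and Jacobian, wherever $z_l\le1/8$ for all $l>\ell$.
2. It involves $u_l$ and $j_l$ only for $l\le\ell+1$. Its answer involves $u_{\ell+1}$ only at points that open row $j_{\ell+1}$.
3. Except for Jacobians with $\xi=1$, its answers involve $A$ only through $Aw$ and the rows opened by the point. This also holds for exact values.

The *ideal run* starts at level 0 and answers each round with the oracle of the current level $\ell$. If a point of the round opens row $j_{\ell+1}$, the level increases by one at the end of that round.

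By property 2, the points requested at levels below $l$ are functions of random variables other than $u_l$. The same holds for the output if level $l$ is never reached. At each such point, the spherical cap bound gives $\Pr(z_l>1/8)\le e^{-D/512}$.

Let $\mathcal E$ be the event that $z_l\le1/8$ at all these points, for every $l$. Since $K\le Q^{2/3}$ and $n\ge CmQ$,
$$\Pr(\mathcal E^c)\le K(Q+1)e^{-D/512}\le0.01.$$
On $\mathcal E$, the ideal and true runs coincide by property 1.

*Step 2: every state recovers few rows.* Fix $\ell<K$. Condition on the seed, the entire sample array, all the $u_l$, and $j_1,\dots,j_\ell$. Denote these data by $\mathcal D_\ell$. They are independent of $A$.

For a time $t$, a state $M$ and an index $j$, restart the method after round $t$ in state $M$. Use the level-$\ell$ oracle with $j_{\ell+1}:=j$. In each round, apply the first of the following rules that is relevant:

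- Fail if the rounds have run out or more than $Q$ evaluations have been requested since the restart.
- Succeed if a requested point opens row $j$.
- Fail if a Jacobian with $\xi=1$ is requested.
- Otherwise answer the requests and continue.

Let $\mathcal J_\ell(t,M)$ be the set of indices $j$ for which the restart succeeds.

By property 3, all $k$ restarts from $(t,M)$ can be simulated by one procedure with at most $kQ\le d/5000$ probes. That procedure opens every row in $\mathcal J_\ell(t,M)$. Apply Lemma 5 and take a union bound over all times and states, using $T\le Q$:
$$\Pr\big(|\mathcal J_\ell(t,M)|>k/10\text{ for some }t,M\big)\le(Q+1)2^Se^{-kd/4000}\le0.01.$$
The last inequality holds because $kd\ge mn/4$, $S\le cmn$ and $n\ge CmQ$.

*Step 3: most levels need a new informative sample.* Let $t_\ell$ be the round at whose end the ideal run reaches level $\ell$, with $t_0=0$. Call level $\ell$ *cheap* if it is reached and $j_{\ell+1}\in\mathcal J_\ell(t_\ell,M_{t_\ell})$.

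The event of reaching level $\ell$, and the set $\mathcal J_\ell(t_\ell,M_{t_\ell})$, are determined by $(A,\mathcal D_\ell)$. The index $j_{\ell+1}$ is uniform and independent of these data. Hence each level is cheap with probability at most $0.11$.

While at level $\ell$, the ideal run follows the restart with $j=j_{\ell+1}$ until that restart stops. So if the run leaves a level that is not cheap, it must have requested a Jacobian with $\xi=1$ at that level. Requests are chosen before the samples of their round are seen. The expected number of such samples is therefore at most $qN_J\le K/10$.

To reach level $K$, the number of cheap levels plus the number of such samples must be at least $K$. By Markov's inequality, this has probability at most $0.21$.

*Step 4: conclusion.* With probability greater than $1/2$, the matrix is regular, $\mathcal E$ holds, and level $K$ is not reached. The true output then has $z_K\le1/8$, and Lemma 7 gives $\|\mathcal G(\bar x)\|>3\epsilon$.

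Thus some fixed instance with regular $A$ has $\mathbb E\|\mathcal G(\bar x)\|>\epsilon$. It satisfies Assumptions 1–4 by Lemma 6, which is a contradiction. We conclude that
$$N_J>\frac K{10q}\ge\frac{\lambda^{-2-p'}}{20}\ge(c/\epsilon)^{\frac{3p-2}{p-1}}.\qquad\square$$

### C.3 Proof of Lemma 3

Let $E_s=\tilde h_s-H(w_s)$. Let $Y_s$ and $Y_s'$ be the noise of sample $\xi_s$ at $w_s$ and at $w_{s-1}$. Up to a rounding error of norm at most $\nu$,
$$E_s=(1-\beta_s)E_{s-1}+\beta_sY_s+(1-\beta_s)(Y_s-Y_s').$$
The martingale differences $Y_s$ and $Y_s-Y_s'$ have $L^p$ norms at most $1$ and $4\beta$, respectively.

Unroll the recursion with weights $\pi_i=\prod_{i<l\le s}(1-\beta_l)$. Since $\beta_1=1$, we have $\sum_i\beta_i\pi_i=1$. Since $1/\beta_{i+1}\le1+1/\beta_i$, we also have $\beta_i\pi_i\le\beta_s$. Hence
$$\sum_i(\beta_i\pi_i)^p\le\beta_s^{p-1},\qquad \sum_i\pi_i^p\le\sum_i\pi_i\le1/\beta.$$
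Applying Lemma 4 to the two martingale sums proves the claim. □

### C.4 Proof of Theorem 4

Take $\nu=(\epsilon/mn)^{C_p}$ with $C_p$ sufficiently large. The steps of the value tracker have length at most $2\beta$. After its initial $\lceil1/\beta\rceil$ steps, Lemma 3 gives
$$\mathbb E\|\tilde g-G(x_t)\|\le75\beta^{1/p'}+\nu/\beta\le\rho^2/4.$$

*The inner loop.* Condition on $x_t$ and $\tilde g$. Write $J=\nabla G(x_t)$ and $W(u,y)=(J^\top y,-Ju)$. The domain of $f^*$ lies in the unit ball, so the domain of $\varphi$ has radius at most $\sqrt2$ and diameter at most 3. Also $\langle a_s,v_s\rangle=0$ and $\mathbb E\|a_s\|^p\le9$.

Let $v^+$ be the unrounded proximal point at step $s$. For every $v\in\operatorname{dom}\varphi$,
$$\langle a_s,v^+-v\rangle+\varphi(v^+)-\varphi(v)\le\frac{\|v_s-v\|^2-\|v^+-v\|^2-\|v^+-v_s\|^2}{2\eta}.$$
Moreover,
$$\langle a_s,v_s-v^+\rangle-\frac{\|v^+-v_s\|^2}{2\eta}\le\min\Big\{\frac\eta2\|a_s\|^2,3\|a_s\|\Big\}\le3\eta^{p-1}\|a_s\|^p.$$
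Rounding does not increase $\varphi$, and it changes $\|v^+-v\|^2$ by at most $6\nu$. Add these inequalities and sum over $s$. Since $v_1$ minimizes $\varphi$, we obtain
$$\sum_{s=1}^I\big[\varphi(v_s)-\varphi(v)-\langle a_s,v\rangle\big]\le\frac9{2\eta}+\frac{3I\nu}\eta+3\eta^{p-1}\sum_s\|a_s\|^p.$$

By induction, $\bar v_I$ lies within $I\nu$ of the exact average of the $v_s$, and $\varphi(\bar v_I)\le\frac1I\sum_s\varphi(v_s)$. Lemma 4 gives $\mathbb E\|\sum_s(a_s-Wv_s)\|\le CI^{1/p}$. Therefore
$$\operatorname{gap}:=\sup_v\big\{\varphi(\bar v_I)-\varphi(v)-\langle W\bar v_I,v\rangle\big\}$$
satisfies $\mathbb E\operatorname{gap}\le C(I^{-1/p'}+I\nu)\le\rho/2$, by the choice of $I$.

The number $\rho\cdot\operatorname{gap}$ is the duality gap of $(z_t,\bar y_I)$ for minimizing $f(\tilde g+J(z-x_t))+r(z)$ over the trust region. Thus $e_t\le2\|\tilde g-G(x_t)\|+\rho\cdot\operatorname{gap}$, and so $\mathbb Ee_t\le\rho^2$. Lemma 1 gives $\mathbb E\|\mathcal G(\bar x)\|\le4\rho$.

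*Memory and samples.* To keep the state finite, output 0 if the norm of the tracker ever exceeds $1/\nu$. Its expected norm is bounded by Lemma 3 and Assumption 4, and it is updated polynomially many times. By Markov's inequality and the choice of $\nu$, this overflow has probability at most $\rho/4$. Since $\|\mathcal G\|\le4$ on $X$, the output still satisfies $\mathbb E\|\mathcal G(\bar x)\|\le5\rho=\epsilon$.

The state consists of a constant number of rounded vectors of dimension at most $m+n$. The method uses $\lceil1/\beta\rceil+T_0\lceil\rho/\beta\rceil=\mathcal O(\epsilon^{-1-2p'})$ values and $T_0I=\mathcal O(\epsilon^{-2-p'})$ Jacobians. □

### C.5 Proof of Theorem 5

Take $\nu$ as in C.4. Consecutive iterates are at most $\kappa\rho+\nu\le2\beta$ apart. Iterates at most $\tau$ steps apart are therefore within distance $2\gamma$, so Lemma 3 applies to both trackers.

For $N\ge1/\beta$,
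$$\frac1N\sum_{s\le N}\beta_s^{1/p'}\le\beta^{1/p'}+pN^{-1/p'}\le3\beta^{1/p'}.$$
The same holds with $\gamma$ in place of $\beta$. We have $T_0\ge1/\beta$ and $T_0/\tau\ge1/\gamma$. Hence the average expected value error is at most
$$105\beta^{1/p'}+\nu/\beta\le\rho^2/4.$$
Including the drift between updates, the average expected Jacobian error is at most
$$105(\gamma\log(em))^{1/p'}+\nu/\gamma+2\gamma\le\rho/4.$$
Since $T_0\ge1/(\kappa\rho^2)$, inequality (2) and Lemma 1 give $\mathbb E\|\mathcal G(\bar x)\|\le4\rho$. Overflow of either tracker is handled as in C.4 and adds at most $\rho$.

The state holds one rounded matrix and a constant number of rounded vectors. The method uses $T_0=\mathcal O(\epsilon^{-1-2p'}\log(em))$ values and $T_0/\tau=\mathcal O(\epsilon^{-1-p'}\log(em))$ Jacobians. □
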